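\documentclass[a4paper,british,10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Real}{Re}

\title{When Does Noise Damp a Stochastic Prediction Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic prediction equilibrium, drivers choose their next edge at every node from freshly perturbed travel time predictions.
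An example of Graf, Harks and Markl suggests that such noise damps the oscillations of adaptive routing.
We ask whether enough noise always does so, and how much is needed.
We consider predictions based on current travel times in acyclic Vickrey networks with one destination and an eventually constant inflow strictly below capacity.
Suppose that every path has at most $k$ edges and free-flow time at most $\tau$.
For logit noise of level $\beta\geq 10k\tau$, we prove that the flow rates converge to the static stochastic user equilibrium, whatever the capacities and the initial inflow.
For the linear stability of strictly complementary steady states, the worst-case critical noise level is $\Theta(\sqrt{k}\,\tau)$.
For independent errors on the edges, in contrast, a high noise level does not suffice.
For every centred error distribution of finite positive variance, including the Gaussian, we construct one network with constant inflow that oscillates forever at all sufficiently large noise levels.
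\end{abstract}

\tableofcontents

\section{Introduction}

A driver who follows a navigation device reacts to queues that she will only reach later.
By then, other drivers have reacted to the same information, and the queues may have moved elsewhere.
This delayed feedback can make traffic oscillate even under constant demand.
It is natural to hope that imprecise predictions help, because they keep drivers from switching routes all at once.

The \emph{stochastic prediction equilibrium} (SPE) of Graf, Harks and Markl~\cite{GHM24} makes this hope precise.
At every node, each particle draws random path costs and enters the first edge of a path that appears cheapest.
Their two main examples perturb the current travel times, either by independent Gumbel errors on the paths (the \emph{logit} model) or by independent errors on the edges (the \emph{stochastic instantaneous dynamic equilibrium}, or stochastic IDE).
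They prove existence and uniqueness theorems.
They also compute an instance whose deterministic equilibrium alternates between two flow splits forever, while Gaussian errors make the oscillation die out.
This leads to the question studied here:
\begin{quote}
\emph{Does sufficiently strong noise make an SPE settle down, and if so, how strong must it be?}
\end{quote}

One might expect strong noise to make the route choice almost independent of the queues, so that a contraction argument applies.
This is not the case for point queues.
To keep the flow on a bottleneck within its capacity, the queue has to grow in proportion to the noise.
Indeed, increasing the noise is equivalent to shortening all free-flow times, and the feedback remains nonlinear in the limit.

\subsection{Our Contribution}

All our results concern acyclic networks of Vickrey queues with one destination and any number of sources.
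The inflow is eventually constant and strictly below capacity.
Let every path have at most $k$ edges and free-flow time at most $\tau$.

\begin{enumerate}
\item If the logit noise level satisfies $\beta\geq10k\tau$, then the flow rates and flow splits of every SPE converge to those of the static logit equilibrium with queues (Theorem~\ref{thm:global}).
The bound does not involve the capacities, the demand, the distance of the demand from capacity, or the number of paths.

\item The worst-case critical noise level for linear stability is $\Theta(\sqrt k\,\tau)$ (Theorem~\ref{thm:linear}).
For $\beta>8\sqrt k\,\tau$, all non-zero characteristic roots of a strictly complementary steady state have negative real part.
For large $k$ and $\beta\leq c_0\sqrt k\,\tau$, there are networks whose only steady state is unstable.
Thus, no fixed multiple of the free-flow time guarantees stability.

\item The first result has no analogue for stochastic IDE.
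For every centred error distribution of finite positive variance, there is one instance in which no stochastic IDE converges once the noise level is large enough (Theorem~\ref{thm:edge}).
Only three of its edges ever have a queue.
\end{enumerate}

The two models differ in the effect of drawing new errors at every node.
Under logit noise, a queue influences the perceived distance of a node exactly in proportion to the share of the node's flow that will pass through it.
Under edge errors, drivers can be attracted by one queue, draw again, and mostly end up in another.
Edge errors avoid the logit model's unrealistic treatment of overlapping paths, but they lose its stability guarantee.

Section~\ref{sec:model} describes the model, and Sections~\ref{sec:global}--\ref{sec:edge} prove the three results in order.

\subsection{Related Work}

\paragraph{Static Models.}
Stochastic user equilibria were introduced by Daganzo and Sheffi~\cite{DS77}.
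Baillon and Cominetti~\cite{BC08} developed a variant with a new decision at every node.
The steady states of the logit SPE are the stochastic user equilibria with queues of Bell~\cite{Bel95}, and Lemma~\ref{lem:steady} recalls their standard convex description.
Cianfanelli, Como and Toso~\cite{CCT22} show that sufficiently large noise stabilises the logit dynamics in static routing games with heterogeneous users.
That setting has neither accumulating queues nor transit delays.

\paragraph{Dynamic Models.}
For deterministic drivers with perfect foresight, convergence to a steady state in single-commodity networks is due to Cominetti, Correa and Olver~\cite{CCO22}; see also Olver, Sering and Vargas Koch~\cite{OSV21}.
Their potential is the dual objective of the static problem.
We borrow this idea, although in our setting the dual objective need not be monotone.
Entropy methods for fluid queueing networks with fixed routes go back to Bramson~\cite{Bra96}.
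Deterministic IDE are studied in~\cite{GHS20}.
An unrefereed report~\cite[Section~10.42.1]{Sen26} announces that their queues are bounded for one sink and inflow below the minimum cut, and notes that they need not settle down.

Logit routing on current travel times is covered by the well-posedness theory of Bayen et al.~\cite{BKPS19}.
The closest stability results that we know use other link models.
Como et al.~\cite{CSADF13} treat acyclic networks in which path preferences change much more slowly than the traffic.
Pender, Rand and Wesson~\cite{PRW17} and Toso, Kibangou and Frasca~\cite{TKF23} analyse delayed information on parallel routes.
Bianchin and Pasqualetti~\cite{BP24} exhibit oscillations under replicator dynamics.
Garjani et al.~\cite{GCJM26} prove stability of logit routing on parallel paths in the free-flow regime, under a condition that depends on the demand, and they leave general topologies open.
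Theorem~\ref{thm:global} allows every acyclic topology, transit delays, and queues that appear and disappear, and it needs no separation of time scales.

\section{Model}\label{sec:model}

We use the model of~\cite{GHM24} with a single commodity.

\begin{definition}\label{def:instance}
An \emph{instance} consists of a finite acyclic directed graph $G=(V,E)$, possibly with parallel edges, a destination $t$ reachable from every node, capacities $\nu_e>0$, free-flow times $c^0_e>0$, and bounded measurable inflow rates $u_v\colon\IR_{\geq0}\to\IR_{\geq0}$ with $u_t=0$.
We require the following:
\begin{enumerate}[label=(\roman*)]
\item Each $u_v$ equals a constant $\bar u_v$ from some time on. Every node is reachable from a \emph{source}, i.e.\ a node $s$ with $\bar u_s>0$.
\item The supplies $\bar u$ can be routed to $t$ by a static flow that is strictly below capacity on every edge.
\end{enumerate}
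\end{definition}

Let $\PS_v$ be the set of $v$-$t$-paths.
Throughout, $k$ and $\tau$ are upper bounds on the number of edges and on the free-flow time of every path.
For a path $p=(e_1,\dots,e_n)$, we write $v_j$ for the tail of $e_j$ and $\tau_j\coloneqq\sum_{i<j}c^0_{e_i}$ for the free-flow time up to $v_j$.
Statements about rates and derivatives, including their limits, hold outside a null set of times.

\subsection{Physical Flow Model}

The network is empty at time $0$.
Edge $e$ has inflow rate $f^+_e$, outflow rate $f^-_e$, and a queue of length $z_e$ at its tail.
The queue releases flow at rate $g_e(\theta)=f_e^-(\theta+c_e^0)$, where
\[
z_e'=f_e^+-g_e,\qquad
g_e=\begin{cases}\nu_e,&\text{if }z_e>0,\\ \min\{f_e^+,\nu_e\},&\text{otherwise.}\end{cases}
\]
The current travel time is $c_e\coloneqq c_e^0+z_e/\nu_e$, and $c_p\coloneqq\sum_{e\in p}c_e$.
The inflow into node $v$ is $b_v\coloneqq u_v+\sum_{e\in\delta^-(v)}f_e^-$.
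It is distributed according to flow splits $r_e$, so that $f^+_e=r_eb_v$ for $e=vw$.

All rates are bounded, so $c_e$ is Lipschitz continuous.
Moreover,
\begin{equation}\label{eq:vickrey}
c_e'\geq-1\qquad\text{and}\qquad f_e^+=(1+c_e')\,g_e .
\end{equation}
To see the identity, note that $g_e=\nu_e$ on $\{z_e>0\}$, and that $z_e'=0$ almost everywhere on $\{z_e=0\}$.

\subsection{Behavioural Model}

A particle that reaches $v$ at time $\theta$ draws a perceived cost for each $p\in\PS_v$ and enters the first edge of a minimising path.
It draws again at the next node.
In an SPE, $r_e(\theta)$ is the probability of entering $e$, where ties may be resolved arbitrarily.

In a \emph{stochastic IDE}, the perceived cost is $\sum_{e\in p}(c_e(\theta)+\varepsilon_e)$ with independent errors $\varepsilon_e$.
In a \emph{logit SPE} with noise level $\beta>0$, it is $c_p(\theta)$ plus an independent reverse Gumbel error of scale $\beta$.
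Setting
\[
\ell_v\coloneqq-\beta\log\sum_{p\in\PS_v}\ee^{-c_p/\beta},\qquad \ell_t\coloneqq0,
\]
the probability of preferring $p\in\PS_v$ and the split into $e=vw$ are then
\begin{equation}\label{eq:logit}
\rho_p=\ee^{(\ell_v-c_p)/\beta},\qquad r_e=\ee^{(\ell_v-c_e-\ell_w)/\beta}.
\end{equation}
In particular, $\rho_p=\prod_{e\in p}r_e$.

In both models, an SPE exists for all times~\cite[Section~5]{GHM24}.
We do not use uniqueness.
Replacing $f(\theta)$ by $f(\beta\theta)$ and $z(\theta)$ by $z(\beta\theta)/\beta$ turns a logit SPE into one with noise level $1$ and free-flow times $c^0_e/\beta$.
We therefore assume $\beta=1$ in all proofs.

\subsection{Steady States}

A constant queue vector $z\geq0$ determines logit splits and a static flow
$y_e(z)\coloneqq\sum_s\bar u_s\sum_{p\in\PS_s:\,e\in p}\rho_p>0$.

\begin{definition}
A vector $z\geq0$ is a \emph{steady state} of the logit model if $y_e(z)\leq\nu_e$ for all $e$, with equality whenever $z_e>0$.
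It is \emph{strictly complementary} if equality holds only when $z_e>0$.
\end{definition}

\begin{lemma}\label{lem:steady}
The function $\Psi(z)\coloneqq\sum_s\bar u_s\ell_s-\sum_ez_e$ satisfies $\Psi(z)\leq K-\gamma\sum_ez_e$ on $\IR^E_{\geq0}$ for some $K,\gamma>0$.
Steady states exist, and they all have the same flow $y^*$ and the same splits $r^*$.
\end{lemma}

\begin{proof}
Let $x$ be a static flow as in Definition~\ref{def:instance}, with $x_e\leq(1-\gamma)\nu_e$.
Since $\ell_s\leq c_p$ for all $p\in\PS_s$, we have $\sum_s\bar u_s\ell_s\leq\sum_ex_ec_e$, which gives the bound.
Hence, $\Psi$ has a maximiser.
It is a steady state because $\partial\Psi/\partial z_e=y_e(z)/\nu_e-1$.
For two steady states $z,\tilde z$, complementarity and~\eqref{eq:logit} give
\[
0\leq\sum_e(y_e-\tilde y_e)(c_e-\tilde c_e)
=-\sum_s\bar u_s\sum_{p\in\PS_s}(\rho_p-\tilde\rho_p)(\log\rho_p-\log\tilde\rho_p).
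\]
Thus, $\rho_p=\tilde\rho_p$ on all paths from sources.
These probabilities determine the flow and, as it is positive, the splits.
\end{proof}

\section{Global Convergence under Logit Noise}\label{sec:global}

\begin{theorem}\label{thm:global}
In every instance and every logit SPE with $\beta\geq10k\tau$, the queues are bounded and
\[
f_e^+(\theta)\to y_e^*,\qquad f_e^-(\theta)\to y_e^*,\qquad r_e(\theta)\to r_e^*\qquad(\theta\to\infty).
\]
Every limit point of $z(\theta)$ is a steady state.
In particular, the queue lengths converge if the steady state is unique.
\end{theorem}

The proof follows an imaginary particle that obeys the flow splits but skips all queues.
We compare its route with the logit choice it would make if it knew in advance which travel times it would see on the way.
For $p=(e_1,\dots,e_n)\in\PS_v$, define
\begin{align*}
C_p(\theta)&\coloneqq\sum_jc_{e_j}(\theta+\tau_j),&
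L_v(\theta)&\coloneqq-\log\sum_{p\in\PS_v}\ee^{-C_p(\theta)},\\
\pi_p(\theta)&\coloneqq\prod_jr_{e_j}(\theta+\tau_j),&
\mu_p(\theta)&\coloneqq\ee^{L_v(\theta)-C_p(\theta)}.
\end{align*}
Both $\pi(\theta)$ and $\mu(\theta)$ are probability distributions on $\PS_v$, and $L_v'=\sum_p\mu_pC_p'$.

We measure the movement of the queues by the even convex function $\psi(x)\coloneqq|x|-\log(1+|x|)$.
It satisfies
\begin{equation}\label{eq:psi}
(1+x)\,\ee^{\psi(x)-x}\leq1\quad(x\geq-1),\qquad
\alpha\,\psi(a/\alpha)\geq\frac{a^2}{2(\alpha+a)}\quad(a\geq0,\ \alpha>0).
\end{equation}
The first inequality is an equality for $x\geq0$.
For $x=-y<0$, it is the bound $\log\frac{1+y}{1-y}\geq2y$.
The second follows by differentiating in $a$.
For each source $s$, let
\[
Y_p(\theta)\coloneqq\sum_j\psi\bigl(c_{e_j}'(\theta+\tau_j)\bigr),\qquad
D_s\coloneqq\sum_{p\in\PS_s}\mu_pY_p,\qquad
H_s\coloneqq\sum_{p\in\PS_s}\mu_p\log\frac{\mu_p}{\pi_p}.
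\]
Thus, $H_s$ is the relative entropy $\KL(\mu\,\|\,\pi)$.
We first show that $D_s$ acts as a dissipation and $H_s$ as an error caused by the delays.
We then bound the error by the dissipation.

\subsection{An Energy Inequality}

\begin{lemma}\label{lem:energy}
Every logit SPE satisfies
\[
\sum_s\bar u_s\int_0^T(D_s-H_s)\diff\theta\leq\Psi(z(T))+O(1),
\]
where $O(1)$ is bounded independently of $T$.
\end{lemma}

\begin{proof}
By~\eqref{eq:vickrey} and~\eqref{eq:psi}, every edge $e=vw$ satisfies $g_e\geq r_eb_v\exp(\psi(c_e')-c_e')$.
We insert this repeatedly into $b_w(\theta)=u_w(\theta)+\sum_{e\in\delta^-(w)}g_e(\theta-c_e^0)$, starting from $w=t$.
For all large $\theta$, this gives
\[
b_t(\theta)\geq\sum_s\bar u_s\sum_{p\in\PS_s}A_p(\theta-c_p^0),
\qquad A_p\coloneqq\pi_p\,\ee^{Y_p-C_p'},
\]
where $c_p^0$ is the free-flow time of $p$.
Since $\ee^x\geq1+x$,
\[
\sum_{p\in\PS_s}A_p=\sum_{p\in\PS_s}\mu_p\exp\Bigl(Y_p-C_p'-\log\frac{\mu_p}{\pi_p}\Bigr)\geq1+D_s-L_s'-H_s .
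\]
The functions $A_p$ are bounded, so the time shifts change their integrals only by $O(1)$.
The volume in the network at time $T$ is at least $\sum_ez_e(T)$, and therefore
\[
\sum_ez_e(T)\leq\int_0^T\Bigl(\sum_vu_v-b_t\Bigr)\diff\theta
\leq\sum_s\bar u_s\Bigl(L_s(T)-\int_0^T(D_s-H_s)\diff\theta\Bigr)+O(1).
\]
Finally, $L_s(T)=\ell_s(T)+O(1)$ because the travel times are Lipschitz continuous.
\end{proof}

\subsection{The Effect of Delays}

Travel times can increase at a rate that depends on the capacities, but they decrease at rate at most~$1$.
The next lemma uses only the latter bound.
This is why the threshold is independent of the capacities.

\begin{lemma}\label{lem:delay}
If $\beta=1$ and $k\tau\leq1/10$, then for every source $s$ and all $\theta\geq\tau$,
\[
H_s(\theta)\leq9k\int_{\theta-\tau}^{\theta}D_s(\xi)\diff\xi .
\]
\end{lemma}

\begin{proof}
We drop the index $s$ from $H,D,L$ and write $\alpha\coloneqq k\tau$, $J\coloneqq[\theta-\tau,\theta]$ and $R\coloneqq L(\theta)-L(\theta-\tau)$.
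By~\eqref{eq:vickrey}, each of the functions $C_p$, $L$ and $\ell_v$ has derivative at least $-k$.

\smallskip\noindent\emph{Case 1: $R\geq2\alpha$.}
Telescoping~\eqref{eq:logit} along $p$, with $v_{n+1}=t$, yields
\[
\log\pi_p(\theta)=\ell_s(\theta)-C_p(\theta)+\sum_j\bigl(\ell_{v_{j+1}}(\theta+\tau_{j+1})-\ell_{v_{j+1}}(\theta+\tau_j)\bigr)
\geq\ell_s(\theta)-C_p(\theta)-\alpha .
\]
As $c_{e_j}(\theta)\geq c_{e_j}(\theta-\tau+\tau_j)-\tau$, we also have $\ell_s(\theta)\geq L(\theta-\tau)-\alpha$.
Hence, $H(\theta)\leq R+2\alpha\leq2R$.

Jensen's inequality, with zero terms added for paths of fewer than $k$ edges, gives $Y_p\geq k\psi(C_p'/k)$ and then $D\geq k\psi(L'/k)$.
Applying it once more over $J$ and using~\eqref{eq:psi}, we obtain $\int_JD\geq\alpha\psi(R/\alpha)\geq R/3$.
Thus, $H(\theta)\leq6\int_JD$.

\smallskip\noindent\emph{Case 2: $R<2\alpha$.}
In this case,
\begin{equation}\label{eq:L}
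L(\xi)\geq L(\theta-\tau)-\alpha\geq L(\theta)-3\alpha\qquad\text{for all }\xi\in J.
\end{equation}
Let $\varphi(x)\coloneqq\ee^x-1-x$ and
$\Delta_{p,j}\coloneqq\sum_{i\geq j}\bigl(c_{e_i}(\theta+\tau_i)-c_{e_i}(\theta+\tau_j)\bigr)$.

\begin{claim}\label{cl:chain}
We have $H(\theta)\leq\sum_p\mu_p(\theta)\sum_j\varphi(\Delta_{p,j})$.
\end{claim}

\begin{proof}
Condition on the first $j-1$ edges of the path, which determine $v_j$ and $\tau_j$.
Under $\mu(\theta)$, the rest of the path has the law $\hat\mu\coloneqq\mu(\theta+\tau_j)$ on $\PS_{v_j}$.
Under $\pi(\theta)$, the next edge is distributed as the first edge of a path with the law $\hat\rho\coloneqq\rho(\theta+\tau_j)$ on $\PS_{v_j}$.
The relative entropy of the two laws of the next edge is therefore at most $\KL(\hat\mu\,\|\,\hat\rho)$.
Since $\hat\rho$ is proportional to $\hat\mu\,\ee^{\Delta_{p,j}}$,
\[
\KL(\hat\mu\,\|\,\hat\rho)=\log\IE_{\hat\mu}\ee^{\Delta_{p,j}}-\IE_{\hat\mu}\Delta_{p,j}\leq\IE_{\hat\mu}\varphi(\Delta_{p,j}).
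\]
The chain rule for relative entropy completes the proof.
\end{proof}

\begin{claim}\label{cl:path}
For all $p$ and $j$, we have $\mu_p(\theta)\varphi(\Delta_{p,j})\leq9\int_J\mu_pY_p$.
\end{claim}

\begin{proof}
Put $\Delta\coloneqq\Delta_{p,j}$ and $B\coloneqq C_p(\theta-\tau)$, and let
\[
a(\xi)\coloneqq\int_{\theta-\tau}^{\xi}\sum_i|c_{e_i}'(\eta+\tau_i)|\diff\eta,\qquad a_*\coloneqq\min\{a(\theta),1\}.
\]
For $i\geq j$, the interval $[\theta+\tau_j,\theta+\tau_i]$ lies in $J+\tau_i$, so $|\Delta|\leq a(\theta)$.
Each of the numbers $\Delta$, $x\coloneqq C_p(\theta)-B$ and $\tilde x\coloneqq x-\Delta$ is a sum of at most $k$ increments of travel times over intervals of length at most $\tau$.
Hence, all three are at least $-\alpha$.

By Taylor's theorem,
\[
\ee^{-x}\varphi(\Delta)=\ee^{-\tilde x}-\ee^{-x}-\ee^{-x}(x-\tilde x)\leq\ee^{\alpha}\Delta^2/2 .
\]
If $|\Delta|>1$, then $\Delta$ is positive, and the same expression is at most $\ee^{-\tilde x}\leq\ee^\alpha$.
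Consequently,
\[
\mu_p(\theta)\varphi(\Delta)\leq\ee^{L(\theta)-B+\alpha}\,a_*^2 .
\]

Now choose $\xi_*\in J$ with $a(\xi_*)=a_*$.
On $[\theta-\tau,\xi_*]$, we have $C_p\leq B+1$, so $\mu_p\geq\ee^{L(\theta)-B-1-3\alpha}$ by~\eqref{eq:L}.
Jensen's inequality, again padded with zeros to total mass $k\tau$, gives $\int_{\theta-\tau}^{\xi_*}Y_p\geq\alpha\psi(a_*/\alpha)$.
By~\eqref{eq:psi}, it follows that
\[
\int_J\mu_pY_p\geq\ee^{L(\theta)-B-1-3\alpha}\,\frac{a_*^2}{2(1+\alpha)} .
\]
The claim follows from $2(1+\alpha)\ee^{1+4\alpha}\leq2.2\,\ee^{1.4}<9$.
\end{proof}

Since $j$ takes at most $k$ values, Claims~\ref{cl:chain} and~\ref{cl:path} prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Integrating Lemma~\ref{lem:delay} gives $\int_0^TH_s\leq\frac9{10}\int_0^TD_s+O(1)$.
Together with Lemmas~\ref{lem:energy} and~\ref{lem:steady}, this yields
\[
\gamma\sum_ez_e(T)+\frac1{10}\sum_s\bar u_s\int_0^TD_s\diff\theta\leq O(1).
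\]
Thus, the queues are bounded, and all $\mu_p$ are bounded away from zero.
Every edge lies on a path from a source, so $\int_0^\infty\psi(c_e')<\infty$.
By Jensen's inequality, $\int_\theta^{\theta+1}|z_e'|\to0$.

Let $\theta_n\to\infty$ with $z(\theta_n)\to z^*$, and shift time by $\theta_n$.
The shifted queues converge to $z^*$ locally uniformly, and the shifted differences $f_e^+-g_e$ converge to zero in $L^1_{\mathrm{loc}}(\IR)$.
By induction along a topological order, the shifted rates $f_e^+$ and $g_e$ converge to $y_e(z^*)$ in $L^1_{\mathrm{loc}}(\IR)$.
As $g_e\leq\nu_e$, with equality when there is a queue, $z^*$ is a steady state.
Since $z$ is bounded, Lemma~\ref{lem:steady} now implies $r(\theta)\to r^*$.

The convergence of the rates follows by another topological induction.
Suppose that $f_e^+(\theta)\to y_e^*$.
If $y_e^*<\nu_e$, the queue eventually vanishes, and then $g_e=f_e^+$.
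If $y_e^*=\nu_e$, we use $\min\{f_e^+,\nu_e\}\leq g_e\leq\nu_e$.
In both cases, $f_e^-(\theta)\to y_e^*$.
\end{proof}

\section{The Threshold for Linear Stability}\label{sec:linear}

Fix a strictly complementary steady state, and let $Q$ be the set of edges with a queue.
For flows close to it, the edges in $Q$ release flow at their capacity and all other edges are pure delays.
Call a path $(e_1,\dots,e_j)$ a \emph{block} of $e\in Q$ if $e_j=e$ and no earlier edge lies in $Q$.
Then, for $e\in Q$,
\begin{equation}\label{eq:dde}
\nu_ec_e'(\theta)=\sum_{\substack{(e_1,\dots,e_j)\\ \text{block of }e}}
\Bigl(\bar u_{v_1}+\sum_{e'\in Q\cap\delta^-(v_1)}\nu_{e'}\Bigr)\prod_{i\leq j}r_{e_i}(\theta-\tau_j+\tau_i)-\nu_e .
\end{equation}
This is a smooth retarded differential equation for $(c_e)_{e\in Q}$.
A number $\lambda\in\mathbb C$ is a \emph{characteristic root} if its linearisation has a solution $x\,\ee^{\lambda\theta}$ with $x\in\mathbb C^Q\setminus\{0\}$.
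An equilibrium of such an equation is exponentially stable if all roots have negative real part, and unstable if some root has positive real part~\cite{HV93}.

\begin{theorem}\label{thm:linear}
The logit model has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\beta>8\sqrt k\,\tau$, then every non-zero characteristic root of a strictly complementary steady state has negative real part.
If this steady state is the only one, then zero is not a root.
\item There are $c_0,k_0>0$ such that for all $k\geq k_0$, $\tau>0$ and $0<\beta\leq c_0\sqrt k\,\tau$, some instance with path bounds $k$ and $\tau$ has exactly one steady state, which is strictly complementary and has a characteristic root with positive real part.
\end{enumerate}
\end{theorem}

For both parts, extend $x$ by zero outside $Q$, and define, for $e=vw$,
\[
h_v\coloneqq\sum_{p\in\PS_v}\rho_p\sum_{e'\in p}x_{e'},\qquad m_e\coloneqq x_e+h_w,\qquad d_e\coloneqq m_e-h_v .
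\]
To first order, the perturbation $x\,\ee^{\lambda\theta}$ changes $\ell_v$ by $h_v\ee^{\lambda\theta}$ and $\log r_e$ by $-d_e\ee^{\lambda\theta}$.

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:linear}~(i)]
Scale all rates so that $\sum_s\bar u_s=1$, and draw a path $p=(e_1,\dots,e_n)\in\PS_s$ with probability $\bar u_s\rho_p$.
We write $x_j,m_j,d_j$ for the values on $e_j$, and set them to zero for $j>n$.
Let $\mathcal F_j$ be generated by the source and the first $j$ edges.
The $d_j$ are martingale differences, and
\[
m_j=\IE\Bigl[\sum_{i\geq j}x_i\Bigm|\mathcal F_j\Bigr],\qquad \sum_jx_j=h_s+\sum_jd_j .
\]
Let $A^2\coloneqq\IE\sum_j|x_j|^2>0$ and $B^2\coloneqq\IE\sum_j|d_j|^2$.
Then,
\begin{equation}\label{eq:diss}
\Real\,\IE\sum_jx_j\overline{m_j}=\frac12A^2+\frac12\IE\Bigl|\sum_jx_j\Bigr|^2\geq\frac12(A^2+B^2).
\end{equation}

Cut $p$ after each edge of $Q$, which divides its indices into intervals $I=[a,b]$.
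In the steady state, a summand of~\eqref{eq:dde} is the probability that its block is one of these pieces.
We linearise~\eqref{eq:dde}, multiply by $\overline{m_e}$, and sum over $e\in Q$:
\begin{equation}\label{eq:mode}
\lambda\,\IE\sum_jx_j\overline{m_j}=-\IE\sum_{I=[a,b]}\overline{m_b}\sum_{i\in I}d_i\,\ee^{-\lambda(\tau_b-\tau_i)} .
\end{equation}
A final piece that does not end in $Q$ contributes nothing, since $m_b=0$ for it.

On each piece, $m_b=h_{v_a}+\sum_{i\in I}d_i$.
The start of the piece containing $i$ is $\mathcal F_{i-1}$-measurable.
Orthogonality of martingale differences therefore gives $\IE\sum_I\overline{m_b}\sum_{i\in I}d_i=B^2$.
Furthermore,
\[
\sum_{i\in I}d_i\bigl(1-\ee^{-\lambda(\tau_b-\tau_i)}\bigr)=\lambda\int_{\tau_a}^{\tau_b}\ee^{-\lambda(\tau_b-\xi)}\sum_{i\in I:\,\tau_i\leq\xi}d_i\diff\xi .
\]

Suppose that $\lambda\neq0$ and $\Real\lambda\geq0$.
Put $d^*\coloneqq\max_j|d_1+\dots+d_j|$ and $m^*\coloneqq\max_j|m_j|$.
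The intervals $[\tau_a,\tau_b]$ have total length at most $\tau$, so~\eqref{eq:mode} implies
\[
\Bigl|\IE\sum_jx_j\overline{m_j}+\frac{B^2}{\lambda}\Bigr|\leq2\tau\,\IE[m^*d^*].
\]
Doob's $L^2$-inequality gives $\IE(d^*)^2\leq4B^2$.
Applied to the martingale $\IE[\sum_i|x_i|\mid\mathcal F_j]\geq|m_j|$, it also gives $\IE(m^*)^2\leq4kA^2$.
Using~\eqref{eq:diss} and $\Real(1/\lambda)\geq0$, we arrive at
\[
\tfrac12(A^2+B^2)\leq8\sqrt k\,\tau AB\leq4\sqrt k\,\tau(A^2+B^2).
\]
This contradicts $8\sqrt k\,\tau<1$.

If $\lambda=0$, we may take $x$ real, and~\eqref{eq:mode} gives $B=0$.
Hence, $x_e=h_v-h_w$ for every $e=vw$.
Adding a small multiple of $x$ to $c$ then leaves all splits unchanged and produces a second steady state.
\end{proof}

\subsection{Lower Bound}

The unstable network is a ladder.
Its two rails are chains of bottlenecks that run in opposite directions and carry almost the same flow.
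Drivers may change from the first rail to the second along a rung, which takes time $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}~(ii)]
Let $n$ be large and $\delta\in(0,1]$, and set
\[
\eta\coloneqq n^{-1/2},\qquad P_j\coloneqq(1-1/n)^j,\qquad R_j\coloneqq P_j-\eta>0\qquad(0\leq j\leq n).
\]
Take nodes $v_0,\dots,v_{n-1}$ and $w_0,\dots,w_{n-1}$, and a provisional destination $o=v_n=w_{-1}$.
For $0\leq j<n$, add
\begin{itemize}
\item an edge $a_j$ of capacity $P_{j+1}$ from $v_j$ to a new node, followed by $N_j$ parallel edges to $v_{j+1}$,
\item an edge $b_j=w_jw_{j-1}$ of capacity $R_j$, and
\item a rung $v_jw_j$.
\end{itemize}
Rungs have free-flow time $\delta$, and all other edges have free-flow time $\delta/n$.
All unspecified capacities are $3$.
The inflows are $\bar u_{v_0}=1$ and $\bar u_{w_{n-1}}=R_n$.

Put a queue of length $1$ on every $b_j$.
For $j=n-1,\dots,0$, first choose $N_j$ large and then $z_{a_j}>0$ such that the rung at $v_j$ receives the share $1/n$.
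This is possible because the odds of $a_j$ against the rung are proportional to $N_j\ee^{-c_{a_j}}$.
The flow on $a_j$ is then $P_{j+1}$, and the flow on $b_j$ is $R_j$.
We obtain a strictly complementary steady state.
The inflow of this provisional network is exactly at capacity, which we correct at the end.

\begin{claim}\label{cl:ladder}
There is an absolute constant $T$ such that, for $\delta=T\eta$ and all large $n$, this steady state has a characteristic root with positive real part.
\end{claim}

\begin{proof}
Write $U_j\coloneqq m_{a_j}$, $W_j\coloneqq m_{b_j}$ and $\Delta_j\coloneqq U_j-W_j$.
Since $h_{v_j}=U_j-\Delta_j/n$ and $h_{w_j}=W_j$,
\[
U_{j-1}=x_{a_{j-1}}+U_j-\Delta_j/n\quad(1\leq j<n),\qquad U_{n-1}=x_{a_{n-1}},\qquad W_j=\sum_{i\leq j}x_{b_i}.
\]
With $\omega_j\coloneqq\ee^{-\lambda\delta}P_j/R_j$, the linearisation of~\eqref{eq:dde} reads
\[
\lambda x_{a_j}=-\frac{\Delta_j}{n},\qquad \lambda x_{b_j}=\Bigl(1-\frac1n\Bigr)\frac{\omega_j\Delta_j}{n}.
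\]
For $\lambda\neq0$, eliminating $x$, $U$ and $W$ gives
\begin{gather}
\Bigl(1-\frac1n\Bigr)\Bigl(1+\frac{\omega_j}{n\lambda}\Bigr)\Delta_j=\Bigl(1+\frac1{n\lambda}\Bigr)\Delta_{j-1}\qquad(1\leq j<n),\label{eq:rec}\\
\Bigl(\lambda+\frac1n\Bigr)\Delta_{n-1}+\Bigl(1-\frac1n\Bigr)\frac1n\sum_{j<n}\omega_j\Delta_j=0.\label{eq:bd}
\end{gather}
Conversely, a non-zero solution $\Delta$ of these equations defines $x\neq0$, $U$ and $W$ by the preceding formulas.
Equation~\eqref{eq:rec} says that $U_j-W_j-\Delta_j$ is independent of $j$, and~\eqref{eq:bd} says that it vanishes for $j=n-1$.
Hence, $\lambda$ is a characteristic root.

Let $\zeta_0\coloneqq2\pi\mathrm i/(\ee-1)$, and substitute $\lambda=\eta/\zeta$ with $|\zeta-\zeta_0|\leq1$.
Define $\Delta_j$ by $\Delta_0=1$ and~\eqref{eq:rec}, and let $F_n(\zeta,\delta)$ be the left-hand side of~\eqref{eq:bd}.
For large $n$, it is holomorphic in $\zeta$.
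Uniformly in $j$, $\zeta$ and $\delta\in[0,1]$, we have
\[
\frac1{n\lambda}=\eta\zeta,\qquad \omega_j=1+\eta\bigl(\ee^{j/n}-\delta/\zeta\bigr)+O(\eta^2),
\]
and therefore
\[
\frac{\Delta_j}{\Delta_{j-1}}=\Bigl(1-\frac1n\Bigr)^{-1}\Bigl(1+\frac{\eta\zeta(\omega_j-1)}{1+\eta\zeta}\Bigr)^{-1}
=\exp\Bigl(\frac{1+\delta-\zeta\ee^{j/n}+O(\eta)}{n}\Bigr).
\]
Multiplying these ratios gives $\Delta_j=\exp\bigl((1+\delta)j/n-\zeta(\ee^{j/n}-1)\bigr)+O(\eta)$.
The sum in~\eqref{eq:bd} is thus a Riemann sum, and the substitution $s=\ee^{j/n}$ yields
\begin{equation}\label{eq:F}
F_n(\zeta,\delta)=F(\zeta,\delta)+O(\eta),\qquad F(\zeta,\delta)\coloneqq\int_1^{\ee}s^\delta\,\ee^{-\zeta(s-1)}\diff s .
\end{equation}

At $(\zeta_0,0)$, direct integration and integration by parts give
\[
F=0,\qquad\partial_\zeta F=\frac{\ee-1}{\zeta_0},\qquad
\partial_\delta F=-\frac1{\zeta_0}\int_1^{\ee}\bigl(1-\ee^{-\zeta_0(s-1)}\bigr)\frac{\mathrm ds}{s}.
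\]
Consequently, $\zeta_0$ continues to a simple zero $\zeta(\delta)$ of $F(\cdot,\delta)$ with
\[
\Real\zeta'(0)=\frac1{\ee-1}\int_1^{\ee}\Bigl(1-\cos\frac{2\pi(s-1)}{\ee-1}\Bigr)\frac{\mathrm ds}{s}>0 .
\]
As $\zeta_0$ is imaginary, there is $\gamma>0$ with $\Real\zeta(\delta)\geq\gamma\delta$ for small $\delta$.
By~\eqref{eq:F} and Rouch\'e's theorem, $F_n(\cdot,\delta)$ has a zero within $K\eta$ of $\zeta(\delta)$, where $K$ is the same for all small $\delta$ and large $n$.
For $\delta=T\eta$ with $T\coloneqq2K/\gamma$, this zero has positive real part, and so does $\lambda=\eta/\zeta$.
\end{proof}

It remains to make the inflow strictly below capacity.
Connect $o$ to a new destination $t$ by $N$ parallel edges, and add a direct edge to $t$ from each of $v_0,\dots,v_{n-1},w_0,\dots,w_{n-1}$.
The new edges have capacity $3$ and free-flow time $\delta/n$.
Keep the travel times of all $a_j$ and $b_j$, and redefine their capacities as the resulting logit flows.
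This is again a strictly complementary steady state.

As $N\to\infty$, the shares of the direct edges tend to zero.
The characteristic determinant therefore converges locally uniformly to that of the provisional network, which is not identically zero.
By Hurwitz's theorem, a root with positive real part persists for large $N$.

The direct edges can carry all inflow strictly below capacity.
Moreover, in any steady state only the $a_j$ and $b_j$ can have queues.
By~\eqref{eq:logit}, the unique splits $r^*$ into the direct edges then determine all $\ell_v$, and hence all $c_e$.
So the steady state is unique.

Every path has at most $3n$ edges and free-flow time at most $4\delta$.
Take $n=\lfloor k/3\rfloor\geq k/4$ and rescale time by $\beta$.
The free-flow time of every path is then at most $8T\beta/\sqrt k$, so $c_0\coloneqq1/(8T)$ suffices.
\end{proof}

\section{Stochastic IDE}\label{sec:edge}

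We now turn to independent errors on the edges.

\begin{theorem}\label{thm:edge}
Let $\varepsilon$ be a random variable with mean $0$ and variance $1$.
There are a number $\sigma_0$ and an instance with unit free-flow times and constant inflow from time $0$ on, with the following property.
If $\sigma\geq\sigma_0$ and the edge errors are independent copies of $\sigma\varepsilon$, then every stochastic IDE has bounded queues, but neither its vector of queue lengths nor its vector of edge inflow rates converges.
\end{theorem}

We arrange three bottlenecks such that a queue at one of them mainly reduces the inflow into the next.
This is the feedback pattern of the repressilator of Elowitz and Leibler~\cite{EL00}.
We first analyse the limiting differential equation and then realise it by a network.

\subsection{The Limiting System}

Let $\Phi$ be the standard normal distribution function and $u\coloneqq10^5$.
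For $q\in[-0.1,\infty)^3$, with indices modulo $3$, define
\[
A_i\coloneqq u\,\Phi(-3-q_i),\qquad p_i\coloneqq\Phi(q_{i+1}-q_i-2),\qquad
F_i(q)\coloneqq A_ip_i+A_{i-1}(1-p_{i-1})-1 .
\]
Since $u\,\Phi(-3)\Phi(-2.1)>2$, and since both terms of $F_i+1$ tend to zero uniformly as $q_i\to\infty$, there is $Z>0$ such that
\begin{equation}\label{eq:box}
F_i(q)\geq1\ \text{ if }q_i\leq0,\qquad F_i(q)\leq-\tfrac12\ \text{ if }q_i\geq Z .
\end{equation}
The box $X\coloneqq[-0.1,Z]^3$ is therefore forward invariant for $q'=F(q)$.
Let $W(q)$ be the Euclidean distance of $q$ from the diagonal.

\begin{lemma}\label{lem:ode}
For every sufficiently small $\delta>0$, there are $\eta,\gamma>0$ with the following property.
If a Lipschitz curve $q\colon[0,\infty)\to X$ satisfies $W(q(0))\geq\delta$ and $\|q'-F(q)\|_\infty\leq\eta$, then it moves by at least $\gamma$ within unit time at arbitrarily late times.
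\end{lemma}

\begin{proof}
Let $q^*\coloneqq(K,K,K)$, where $u\,\Phi(-3-K)=1$.
We use the numerical bounds
\[
\Phi(-4)>3\cdot10^{-5},\quad \Phi(-2)<0.03,\quad \Phi'(2)<0.06,\quad \Phi(-1.5)<0.07,\quad \Phi'(1.5)<0.13 .
\]
The first one shows that $K>1$.
The inequality $\Phi'(x)\geq x\Phi(-x)$ gives
\begin{equation}\label{eq:hazard}
-\frac{\mathrm d}{\mathrm dq_i}\log A_i\geq4\qquad\text{for }q_i\geq1 .
\end{equation}

\begin{claim}\label{cl:zero}
The only zero of $F$ is $q^*$.
\end{claim}

\begin{proof}
With $J_i\coloneqq A_ip_i$, a zero satisfies $A_i=1+J_i-J_{i+1}$.
Thus, $\sum_iA_i=3$, which implies $A_i<3$ and $q_i>1$.
Rotate the indices so that $q_1$ is largest.
Then, $A_1\leq1$ and $p_1<0.03$, and hence $A_3\geq1-J_1>0.97$.
By~\eqref{eq:hazard}, $q_3-q_2\leq\frac14\log(3/0.97)<\frac12$.
It follows that $p_2<0.07$ and $A_1\geq1-J_2>0.79$.
So all $A_i$ lie in $[0.79,3]$.

Write $\osc$ for the difference between the largest and the smallest coordinate.
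By~\eqref{eq:hazard} again, $\osc q<\frac12$ and $\osc q\leq\frac13\osc A$.
In particular, the argument of $\Phi$ in each $p_i$ is below $-1.5$, and therefore
\[
\osc J\leq0.07\osc A+3\cdot0.13\cdot2\osc q\leq0.33\osc A .
\]
As $\osc A\leq2\osc J$, all $A_i$ equal $1$.
\end{proof}

\begin{claim}\label{cl:repel}
If $\delta$ is small, every solution of $q'=F(q)$ that starts in $X$ off the diagonal satisfies $W>2\delta$ at arbitrarily late times.
\end{claim}

\begin{proof}
Let $p\coloneqq\Phi(-2)$ and $d\coloneqq\Phi'(2)$, and let $h\geq4$ be the left-hand side of~\eqref{eq:hazard} at $K$.
Then,
\[
(DF(q^*)x)_i=-h\bigl(px_i+(1-p)x_{i-1}\bigr)+d\,(x_{i+1}-2x_i+x_{i-1}).
\]
If $\sum_ix_i=0$, then $\sum_ix_ix_{i+1}=-|x|^2/2$, so
\[
\langle x,DF(q^*)x\rangle=\bigl(h(1-3p)/2-3d\bigr)|x|^2\geq1.6\,|x|^2 .
\]
Since $F$ maps the diagonal into itself, solutions satisfy $W'\geq W$ in a neighbourhood of $q^*$.
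For the same reason, a solution that starts off the diagonal never reaches it.

Suppose that $W\leq2\delta$ from some time on.
The mean $\bar q$ of the coordinates satisfies $\bar q'=\frac13\sum_iA_i-1$.
This derivative is negative and bounded away from zero while $\bar q\geq K+3\delta$, and positive and bounded away from zero while $\bar q\leq K-3\delta$.
Thus, eventually $|\bar q-K|\leq3\delta$.
For small $\delta$, the solution then stays in the above neighbourhood, where $W$ grows exponentially.
This is a contradiction.
\end{proof}

The set $X_\delta\coloneqq\{q\in X\mid W(q)\geq\delta\}$ is compact.
By the two claims and continuous dependence on the initial value, there are $T\geq1$ and $\gamma\in(0,\delta)$ such that every solution starting in $X_\delta$ moves by at least $2\gamma$ during $[0,1]$ and has $W>2\delta$ at some time in $[1,T]$.
By Gronwall's inequality, for small $\eta$ a curve as in the lemma stays within $\gamma$ of the solution with the same initial value during $[0,T]$.
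It therefore moves by at least $\gamma$ during $[0,1]$ and is again in $X_\delta$ at some time in $[1,T]$.
Repeating this argument proves the lemma.
\end{proof}

\subsection{The Network}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Let $S$ be a large integer, and let $\kappa\coloneqq-\IE\min\{\varepsilon,\varepsilon'\}>0$ for an independent copy $\varepsilon'$ of $\varepsilon$.
We use two kinds of subnetworks.
A \emph{noisy link} is a path of $S^2$ edges.
A \emph{link with discount $a$} consists of $\lceil aS/\kappa\rceil$ pairs of parallel edges in series.
Consider the smallest total error of a path through a link, divided by $\sigma S$.
As $S\to\infty$, it converges in distribution to a standard normal variable for a noisy link, and in probability to $-a$ for a link with discount $a$.
For a single edge, it converges in probability to $0$.

For each $i$ modulo $3$, take a source $s_i$ with inflow $u$ and nodes $w_i$ and $x_i$.
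Connect
\begin{itemize}
\item $s_i$ to $t$ by a link with discount $3$, and $s_i$ to $w_i$ by a single edge,
\item $w_i$ to $x_i$ by a noisy link, and $w_i$ to $x_{i+1}$ by a link with discount $2$, and
\item $x_i$ to $t$ by a bottleneck edge $e_i$ of capacity $1$, followed for $i=1$ by a link with discount $0.1$.
\end{itemize}
All other edges have capacity $2u$ and never have a queue.
Each link therefore acts on the flow as a pure delay.
The network is acyclic, and the links from the $s_i$ to $t$ can carry the inflow strictly below capacity.

Given a stochastic IDE, we measure time and cost in units of $\sigma S$ and set
\[
q_i(\theta)\coloneqq\frac{z_{e_i}(\sigma S\theta)}{\sigma S}-0.1\cdot\mathbf 1_{i=1}.
\]
This curve starts at $(-0.1,0,0)$ and has a Lipschitz constant independent of $S$ and $\sigma$.
Fix a small $\delta<W(q(0))/2$, and let $\eta<\frac12$ be as in Lemma~\ref{lem:ode}.

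Let first $\sigma\to\infty$, so that the scaled free-flow times vanish, and then $S\to\infty$.
With a standard normal variable $\xi$, the limiting perceived costs at $s_i$ are $-3$ for the direct link, $\xi+q_i$ via $x_i$, and $-2+q_{i+1}$ via $x_{i+1}$.
The last option exceeds the first by at least $0.9$.
Hence, the share sent to $w_i$ tends to $\Phi(-3-q_i)$.
At $w_i$, a new $\xi$ is drawn, and the share sent to $x_i$ tends to the probability of $\xi+q_i<-2+q_{i+1}$, which is $p_i$.
Both limits are uniform in $q$ and in the resolution of ties, because $\xi$ has a bounded density.

The inflow into $e_i$ is $u$ times a sum of two products of these shares, evaluated with delays of at most the largest scaled free-flow time $\theta_0$ of a path.
The limiting shares are Lipschitz functions of $q$.
We can therefore fix $S$ and then $\sigma_0$ such that, for all $\sigma\geq\sigma_0$, we have $q(\theta_0)\in X$, $W(q(\theta_0))\geq\delta$, and
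\[
\bigl|f^+_{e_i}(\sigma S\theta)-1-F_i(q(\theta))\bigr|\leq\eta\qquad\text{for }\theta\geq\theta_0 .
\]
If the queue on $e_i$ is empty, then $q_i\leq0$, and~\eqref{eq:box} shows that the inflow exceeds the capacity.
Thus, $q_i'(\theta)=f^+_{e_i}(\sigma S\theta)-1$ for almost all $\theta\geq\theta_0$.
By~\eqref{eq:box} again, $q$ stays in $X$, so the queues are bounded.

Lemma~\ref{lem:ode} now shows that $q$ does not converge.
If the three inflow rates converged, their limits would be $1$ because $q$ is bounded.
Then $q'$ would tend to zero, which the lemma also excludes.
\end{proof}

\section{Conclusion}

In acyclic single-destination Vickrey networks with inflow strictly below capacity, the long-run effect of noise depends on how the errors are generated.
Logit noise of level $10k\tau$ leads to the static equilibrium for all capacities, and order $\sqrt k\,\tau$ is the exact worst-case requirement for linear stability.
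Independent edge errors that are drawn again at every node can sustain oscillations at arbitrarily high noise levels.

\paragraph{Open Questions.}
Our results place the noise level needed for global convergence together with stability between order $\sqrt k\,\tau$ and order $k\tau$.
We have not determined whether order $\sqrt k\,\tau$ already gives global convergence.
They also do not cover cycles, several destinations, or inflow at or above capacity.
The last case includes the numerical example in~\cite{GHM24}.
There the queues must grow, and the corresponding question is whether the flow splits still converge.

\begin{thebibliography}{CSADF13}

\bibitem[BC08]{BC08}
J.-B. Baillon and R. Cominetti.
Markovian traffic equilibrium.
\emph{Mathematical Programming} 111 (2008), 33--56.

\bibitem[Bel95]{Bel95}
M. G. H. Bell.
Stochastic user equilibrium assignment in networks with queues.
\emph{Transportation Research Part B} 29 (1995), 125--137.

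\bibitem[BKPS19]{BKPS19}
A. Bayen, A. Keimer, E. Porter and M. Spinola.
Time-continuous instantaneous and past memory routing on traffic networks: A mathematical analysis on the basis of the link-delay model.
\emph{SIAM Journal on Applied Dynamical Systems} 18 (2019), 2143--2180.

\bibitem[BP24]{BP24}
G. Bianchin and F. Pasqualetti.
Navigation systems may deteriorate stability in traffic networks.
\emph{IEEE Open Journal of Control Systems} 3 (2024), 239--252.

\bibitem[Bra96]{Bra96}
M. Bramson.
Convergence to equilibria for fluid models of FIFO queueing networks.
\emph{Queueing Systems} 22 (1996), 5--45.

\bibitem[CCO22]{CCO22}
R. Cominetti, J. Correa and N. Olver.
Long-term behavior of dynamic equilibria in fluid queuing networks.
\emph{Operations Research} 70 (2022), 516--526.

\bibitem[CCT22]{CCT22}
L. Cianfanelli, G. Como and T. Toso.
Stability and bifurcations in transportation networks with heterogeneous users.
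arXiv:2209.06539, 2022.

\bibitem[CSADF13]{CSADF13}
G. Como, K. Savla, D. Acemoglu, M. A. Dahleh and E. Frazzoli.
Stability analysis of transportation networks with multiscale driver decisions.
\emph{SIAM Journal on Control and Optimization} 51 (2013), 230--252.

\bibitem[DS77]{DS77}
C. F. Daganzo and Y. Sheffi.
On stochastic models of traffic assignment.
\emph{Transportation Science} 11 (1977), 253--274.

\bibitem[EL00]{EL00}
M. B. Elowitz and S. Leibler.
A synthetic oscillatory network of transcriptional regulators.
\emph{Nature} 403 (2000), 335--338.

\bibitem[GCJM26]{GCJM26}
S. Garjani, A. Cherukuri, B. Jayawardhana and N. Monshizadeh.
Stability of information-based routing in dynamic transportation networks.
arXiv:2601.13066, 2026.

\bibitem[GHM24]{GHM24}
L. Graf, T. Harks and M. Markl.
Stochastic prediction equilibrium for dynamic traffic assignment.
arXiv:2409.12650, 2024 (revised version).

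\bibitem[GHS20]{GHS20}
L. Graf, T. Harks and L. Sering.
Dynamic flows with adaptive route choice.
\emph{Mathematical Programming} 183 (2020), 309--335.

\bibitem[HV93]{HV93}
J. K. Hale and S. M. Verduyn Lunel.
\emph{Introduction to Functional Differential Equations}.
Springer, 1993.

\bibitem[OSV21]{OSV21}
N. Olver, L. Sering and L. Vargas Koch.
Continuity, uniqueness and long-term behavior of Nash flows over time.
In \emph{Proceedings of FOCS 2021}.

\bibitem[PRW17]{PRW17}
J. Pender, R. H. Rand and E. Wesson.
Queues with choice via delay differential equations.
\emph{International Journal of Bifurcation and Chaos} 27 (2017).

\bibitem[Sen26]{Sen26}
S. Senge.
LAIF: Autoresearch for the rest of us.
arXiv:2612.01141, 2026.

\bibitem[TKF23]{TKF23}
T. Toso, A. Y. Kibangou and P. Frasca.
Impact on traffic of delayed information in navigation systems.
\emph{IEEE Control Systems Letters} 7 (2023), 1500--1505.

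\end{thebibliography}

\end{document}
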